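# Community Recovery in Hypergraphs with Sublinear Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the generalized Censored Block Model (CBM), one observes noisy parities of random hyperedges of size $d$. For fixed $d$, about $n\log n$ samples identify the two communities if the decoder can store them all. We fix $d\ge3$ and let the decoder read the samples once, with memory $n^{1-\eta}$. Its task is to tell whether two given nodes are in the same community. For $0<\eta<1/2$, we give a decoder that needs $n^{1+\gamma\eta+o(1)}$ samples, where $\gamma=d(d-2)/(d-1)$. This improves on the value $d-1$ obtained by storing an induced sub-hypergraph. For $\eta<1/(d+2)$, we prove that $\gamma$ is optimal among decoders that compress the observed parities linearly, even if they remember the hypergraph for free. For unrestricted decoders and $\eta<1/2$, we prove that $\Omega(n^{1+(d-2)\eta})$ samples are necessary.**

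## I. Introduction

In the generalized CBM of Ahn, Lee and Suh [1], [2], each of $n$ nodes belongs to one of two communities. A sample consists of a random set of $d$ nodes and the modulo-2 sum of their values, flipped with probability $\theta$. For constant $d$, it is shown in [1] that exact recovery has a sharp threshold at $\frac{n\log n}{d(\sqrt{1-\theta}-\sqrt\theta)^2}$ samples. The decoder is maximum likelihood, and it holds the entire hypergraph.

We ask how far this memory can be reduced, and at what cost in samples. Suppose that only $\ell=n^{1-\eta}$ hyperedges can be stored. The natural strategy is to fix $\ell$ nodes and wait for about $\ell$ hyperedges inside them. This takes $n(n/\ell)^{d-1}$ samples, and it turns out not to be optimal. Let
$$\gamma\stackrel{\rm def}{=}\frac{d(d-2)}{d-1}=d-1-\frac1{d-1}.$$
For fixed $d\ge3$ and $\theta<1/2$, we obtain the following bounds for deciding, in one pass, whether two given nodes are in the same community.

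- If $\eta<1/2$, then $n^{1+\gamma\eta+o(1)}$ samples suffice.
- If $\eta<1/(d+2)$, every *linear* decoder (Sec. II) needs $n^{1+\gamma\eta-o(1)}$ samples.
- If $\eta<1/2$, every decoder needs $\Omega(n^{1+(d-2)\eta})$ samples.

The exponent is thus determined for linear decoders in the stated range. For unrestricted decoders, the two bounds on the coefficient of $\eta$ differ by a factor $d/(d-1)$. We do not close this gap.

Sec. II defines the model and Sec. III states the results. Sec. IV and Sec. V contain the proofs, and Sec. VI lists open questions.

### A. Connection with channel coding

As observed in [1], the samples are the output of a binary symmetric channel whose input is a random sparse linear code. Our problem is that of a receiver with a short buffer. It learns each parity check when the corresponding symbol arrives, and it may buffer sums of received symbols. Our main theorem gives the exponent of the block length that such a receiver needs to decode the sum of two message bits.

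### B. Related Work

The closest work is by Garg, Kothari and Raz [3], who consider distinguishing noiseless sparse parities from random bits in a stream. With memory about $n^{1-\eta}$, they give a test using $O(n^{1+(d-1)\eta})$ samples. They also prove a lower bound of $n^{\Omega(\eta d)}$, which is less than $n$ when $\eta$ is small. To our knowledge these were the best bounds in this regime. Our results hold for their testing problem too, and they improve both bounds.

Raz [4] proved that learning dense parities needs quadratic memory or exponentially many samples. Our linear decoders are a variant of his affine branching programs, in which dimension is bounded instead of width. The bounds of [5] for sparse equations concern $2^{O(d)}$ or $d^{O(d)}$ samples, so they require $d$ to grow. Linear-space lower bounds for streaming constraint satisfaction [6], [7] use $O(n)$ constraints.

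We borrow several ideas. The seed size in our decoder is the critical size familiar from bootstrap percolation [8]. Trying every labeling of a small seed is a standard device [9]. The set $T$ in the proof of Lemma 3 comes from the principal partition of a matroid. Bounding Fourier weight inductively along a stream, using hypercontractivity, follows Kapralov and Krachun [6].

### C. Notations

We identify a subset of $[n]$ with its indicator vector in $\mathbb F_2^n$. We write $\mathbf e_u$ for a unit vector and $\mathbb F^B$ for the span of $\{\mathbf e_u:u\in B\}$. Logarithms are natural. Implicit constants may depend on $d,\theta,\eta,\epsilon$. We put $\rho=1-2\theta$, $x_u=(-1)^{X_u}$ and $y=(-1)^Y$.

## II. Problem Formulation

### A. Sampling Model: the Streaming CBM

Fix $d\ge3$ and $0\le\theta<1/2$, and let $\mathbf X\in\{0,1\}^n$ be the ground truth. At each time $t=1,\dots,m$ the decoder receives an independent uniform $E_t\in\binom{[n]}d$, together with
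$$Y_t=\Big[\bigoplus_{u\in E_t}X_u\Big]\oplus Z_t ,$$
where the $Z_t$ are independent Bernoulli$(\theta)$ variables. If $m=o(n^{d/2})$, then with high probability no hyperedge repeats. The stream is then the random hypergraph of [1], conditioned to have $m$ hyperedges and listed in random order.

We consider two kinds of decoder. Both have free randomness and unlimited computation.

- A *general decoder with memory $M$* has a state in $\{0,1\}^M$. The new state is any function of $t$, the old state and $(E_t,Y_t)$. The output is a function of the final state.
- A *linear decoder with memory $M$* has a state $\mathbf b_t\in\mathbb F_2^M$, with $\mathbf b_0=\mathbf 0$ and $\mathbf b_t=A_t\mathbf b_{t-1}+\mathbf a_tY_t$. The matrix $A_t$ and the vector $\mathbf a_t$ are arbitrary functions of $E_1,\dots,E_t$. The output is any function of $\mathbf b_m$ and $E_1,\dots,E_m$.

A linear decoder is not charged for the hypergraph. It may store, discard or add up equations by any rule that depends on the hyperedges seen so far.

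### B. Our Goals

A decoder with memory less than $n$ cannot hold $\mathbf X$, so we ask it a single question.

**Definition 1.** For a class of decoders $\psi$,
$$P_e=\inf_\psi\max_{\mathbf X}\Pr[\psi\ne X_1\oplus X_2].$$

Guessing gives $P_e\le1/2$. We seek the number of samples at which $P_e$ passes from $1/2$ to $0$.

## III. Main Results

**Theorem 1.** *Fix $d\ge3$, $0\le\theta<1/2$, $0<\eta<1/(d+2)$ and $\epsilon>0$. For linear decoders with memory $n^{1-\eta}$,*
$$\begin{cases}P_e\to0&\text{if } m\ge n^{1+\gamma\eta+\epsilon},\\ P_e\to1/2&\text{if } m\le n^{1+\gamma\eta-\epsilon}.\end{cases}$$
*The first statement holds for every $0<\eta<1/2$, and also for general decoders with memory $n^{1-\eta}$.*

The exponent arises as follows. Take a seed of $g$ nodes and treat their values as unknowns. A hyperedge with $d-1$ nodes in the current set expresses one more node in terms of these unknowns. The set can therefore grow to size $\ell$, with no new unknowns, if $m(g/n)^{d-1}\gg g$. After that, only about $g$ hyperedges inside the set are needed, rather than $\ell$, and they arrive if $m(\ell/n)^d\gg g$. The two conditions meet at
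$$\ell\asymp n^{1-\eta},\qquad g=\big\lceil n^{1-\eta d/(d-1)}\big\rceil,\qquad m_0=n^{1+\gamma\eta},$$
for which
$$m_0(g/n)^{d-1}\asymp g\asymp m_0(\ell/n)^d.\tag{1}$$
We use these values throughout.

**Theorem 2.** *Fix $d\ge3$, $0\le\theta<1/2$ and $0<\eta<1/2$. There is $c_d>0$ such that, for general decoders with memory $n^{1-\eta}$, $P_e\to1/2$ if $m\le c_d\,n^{1+(d-2)\eta}$.*

**Corollary 1.** *Let $d=3$ and $0<\eta<1/5$. With memory $n^{1-\eta}$, the sample complexity of linear decoders is $n^{1+3\eta/2+o(1)}$. That of general decoders lies between $\Omega(n^{1+\eta})$ and $n^{1+3\eta/2+o(1)}$.*

In this case, storing an induced sub-hypergraph takes $n^{1+2\eta}$ samples.

## IV. Proof of the main theorem

### A. Achievability

Let $0<\eta<1/2$ and $\ell=\lceil n^{1-\eta}\rceil$. Our decoder stores $O(\ell)$ samples, selected by their hyperedges alone. It is therefore linear with memory $O(\ell)$, and general with memory $O(\ell\log n)$. Running it with a slightly larger $\eta$ and a smaller $\epsilon$ gives the claim.

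Choose an integer $L$ such that $\delta=\eta/((d-1)L)$ satisfies $\delta<\min\{\epsilon,1-2\eta\}$. Put
$$n_i=\big\lceil n^{1-\eta d/(d-1)+i\delta}\big\rceil,\qquad k_j=\big\lceil n^{\delta+\eta-j\eta/(d-1)}\big\rceil .$$
Then $n_0=g$, $n_L=\ell$, $k_0\le\ell$ and $k_{d-1}\to\infty$.

Fix a set $U_0$ of $g$ nodes other than $1$ and $2$. Call a node *new* if it lies outside $U_0\cup\{1,2\}$ and outside every stored hyperedge. At all times, $n-o(n)$ nodes are new.

**Step 1.** For $i=1,\dots,L$, store the next $n_i$ hyperedges that consist of $d-1$ nodes of $U_{i-1}$ and one new node. These new nodes form $U_i$.

**Step 2.** Store the next $n_1$ hyperedges contained in $U_L$.

**Step 3.** Do the following for $v=1$ and then for $v=2$. Store the next $k_0$ hyperedges that consist of $v$ and $d-1$ new nodes. Call them candidates, and number the nodes other than $v$ in each. In round $j=1,\dots,d-1$, a hyperedge *serves* a surviving candidate if it consists of that candidate's $j$th node and $d-1$ nodes of $U_L$. Store one serving hyperedge for each of the first $k_j$ candidates to be served. Only these candidates survive the round.

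By (1), the expected waiting times are as follows.

- Layer $i$ of Step 1 takes $O(n_i(n/n_{i-1})^{d-1})=O(n^\delta m_0)$ samples.
- Step 2 takes $O(n_1(n/\ell)^d)=O(n^\delta m_0)$ samples.
- Collecting candidates takes $O(nk_0)=O(n^\delta m_0)$ samples, since $\gamma>1$.
- Round $j$ takes $O\big(k_jn^d/(k_{j-1}\ell^{d-1})\big)=O(m_0)$ samples.

By Markov's inequality, all steps finish within $n^\epsilon m_0$ samples with high probability. We may thus analyze the decoder on an infinite stream.

Extend each $z\in\{\pm1\}^{U_0}$ layer by layer. If $u\in U_i$ was introduced by the hyperedge $E$, set $z_u=y_E\prod_{w\in E\setminus u}z_w$. Let $\beta_i(z)$ be the average of $z_ux_u$ over $U_i$. The *score* of $z$ is the average of $y_E\prod_{w\in E}z_w$ over the hyperedges of Step 2. The decoder selects a labeling $\hat z$ of maximum score.

Let $z^*$ be the true labeling of $U_0$. Given the earlier layers, the variables $z^*_ux_u$ for $u\in U_i$ are i.i.d. with mean $\rho\,\beta_{i-1}(z^*)^{d-1}+O(1/g)$. Hence $\beta_L(z^*)$ converges in probability to a constant $b>0$.

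Given Step 1, the score of any fixed $z$ is an average of $n_1$ i.i.d. signs with mean $\rho\,\beta_L(z)^d+O(1/\ell)$. By Hoeffding's inequality [10], the probability that some score deviates from its mean by more than $n^{-\delta/4}$ is at most
$$2^{g+1}\exp(-n_1n^{-\delta/2}/2)\to0 .$$
Comparing $\hat z$ with $z^*$ now gives $|\beta_L(\hat z)|\ge b/2$ with high probability.

Finally, a candidate $E\ni v$ that survives all rounds, served by $F_1,\dots,F_{d-1}$, casts the vote
$$y_E\prod_{j=1}^{d-1}\Big(y_{F_j}\prod_{w\in F_j\cap U_L}\hat z_w\Big).$$
The sets $F_j\cap U_L$ are independent and uniform, and they do not affect survival. So, given Steps 1 and 2, the votes are i.i.d. with mean
$$x_v\,\rho^d\beta_L(\hat z)^{(d-1)^2}+o(1).$$
With high probability their majority equals $x_v$ times a sign that is the same for $v=1$ and $v=2$. The product of the two majorities is then $x_1x_2$. All estimates are uniform in $\mathbf X$, so $P_e\to0$. ∎

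If the labels are pure noise, the same union bound shows that every score is $o(1)$. Steps 1 and 2 therefore also solve the testing problem of [3].

### B. Converse

Let $\mathsf P_0$ denote the law of the stream when the $Y_t$ are independent fair bits. We first reduce recovery to testing against $\mathsf P_0$.

**Lemma 1.** *Suppose that a decoder with $m$ samples and memory $M$ errs with probability at most $1/2-\delta$ for every $\mathbf X$. Then there is a test with $dm+2$ samples whose acceptance probability, for every $\mathbf X$, exceeds that under $\mathsf P_0$ by at least $\rho^2(2\delta)^d/2-o(1)$. A linear decoder gives a linear test with memory $dM+1$. A general decoder gives a general test with memory $M+O(\log n)$.*

*Proof.* Reject if $E_1$ and $E_2$ intersect, which has probability $o(1)$. Otherwise match their nodes into $d$ pairs. Run the decoder on $m$ fresh samples for each pair, renaming the nodes so that the pair becomes $\{1,2\}$. Accept if the $d$ answers sum to $Y_1\oplus Y_2$.

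Under $\mathsf P_0$ this has probability $1/2$. Given $\mathbf X$, $E_1$ and $E_2$, the errors of the $d$ runs and the bits $Z_1,Z_2$ are independent. So the probability is at least $(1+\rho^2(2\delta)^d)/2$. ∎

After decreasing $\epsilon$ and fixing the random coins, it suffices to consider a deterministic linear test with memory $\ell\asymp n^{1-\eta}$ and $m\le m_0n^{-\epsilon}$.

Write $\mathbf b_t=C_t(Y_1,\dots,Y_t)^{\mathsf T}$. Let $V_t$ be the image of the row space of $C_t$ under the map $c\mapsto\sum_ic_iE_i$. Then $V_t$ is determined by $E_1,\dots,E_t$, and
$$V_0=\{\mathbf 0\},\qquad V_t\subseteq V_{t-1}+\langle E_t\rangle,\qquad \dim V_t\le\ell .$$
We will show that
$$\Pr[\,E_t\in V_{t-1}\text{ for some }t\le m\,]\to0.\tag{2}$$

This is enough. Outside the event in (2), induction on $t$ shows that the map above is injective on the row space of $C_t$. If $\mathbf X$ is uniform, then $\sum_ic_iY_i$ is a fair bit for every nonzero $c$ in the row space of $C_m$. So, given the hyperedges, $\mathbf b_m$ is uniform on the image of $C_m$, exactly as under $\mathsf P_0$.

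For a subspace $V$, define the *rank* of a set of nodes $B$ by
$$\operatorname{rk}_V(B)=\dim(V+\mathbb F^B)-\dim V=|B|-\dim(V\cap\mathbb F^B).$$
It counts the unknowns that remain in $B$. It is monotone and submodular in $B$, and it cannot decrease when $V$ shrinks. Adding a vector $E$ to $V$ lowers it by one if $E\in(V+\mathbb F^B)\setminus V$, and leaves it unchanged otherwise. We write $\operatorname{rk}_t$ for $\operatorname{rk}_{V_t}$.

**Lemma 2.** *A subspace $Q$ of dimension at most $D$ has at most $(D+1)^k$ vectors of weight $k$. Suppose also that every coset of $Q$ other than $Q$ itself contains at most $a$ unit vectors. Then at most $(a+1)(D+1)^{k-1}$ of these vectors are not contained in $\{u:\mathbf e_u\in Q\}$.*

*Proof.* Choose a set $I$ of at most $D$ coordinates that determine a vector of $Q$. This gives the first bound.

A weight-$k$ vector not contained in $I$ has weight at most $k-1$ on $I$, so there are at most $(D+1)^{k-1}$ of them. Now let $S\subseteq I$ be a weight-$k$ vector of $Q$ containing a node $u$ with $\mathbf e_u\notin Q$. There are at most $D^{k-1}$ choices for $S\setminus u$. Each determines the coset of $\mathbf e_u$, which leaves at most $a$ choices for $u$. ∎

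Put $r=g/\log^2n$. Call $V$ *dispersed* if every set of rank at most $r/2$ has at most $g$ nodes. The next lemma is the key step. It says that no linear decoder can express many nodes in far fewer than $g$ unknowns.

**Lemma 3.** *With probability tending to one, $V_0,\dots,V_m$ are all dispersed.*

*Proof.* We set aside a few exceptional samples, and show that the others create sets of low rank slowly.

*1) Exceptional steps.* At step $t$, write $V=V_{t-1}$, $E=E_t$ and $\operatorname{rk}=\operatorname{rk}_V$. Let $T$ be a set, chosen as a function of $V$, that maximizes $|T|-2\operatorname{rk}(T)$. The maximum is nonnegative and $\operatorname{rk}(T)\ge|T|-\ell$, so $|T|\le2\ell$. Maximality and submodularity give, for every $B$,
$$|B\setminus T|\le2\big(\operatorname{rk}(B\cup T)-\operatorname{rk}(T)\big)\le2\big(\operatorname{rk}(B)-\operatorname{rk}(B\cap T)\big).\tag{3}$$
Let $Q=V+\mathbb F^T$, which has dimension at most $3\ell$. By (3), $\mathbf e_u\in Q$ only if $u\in T$, and every other coset of $Q$ contains at most two unit vectors.

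Call the step *exceptional* if $E\in Q$, or if $E+\mathbf e_u\in Q$ for some $u\notin T\cup E$. By Lemma 2 with $k=d$ and $k=d+1$, this has conditional probability $O((\ell/n)^d)$. Let $K_t$ be the number of exceptional steps up to time $t$. By (1), $\mathbb EK_m=O(gn^{-\epsilon})$, so $K_m\le r/4$ with high probability. In a non-exceptional step, adding $E$ changes the rank of no subset of $T$.

*2) A decreasing cutoff.* Put
$$h=\lceil(\ell/g)^{d-2}\rceil,\qquad r_t=r-K_t-ht/g,\qquad \mathcal B_t=\{B:\operatorname{rk}_t(B)\le r_t\}.$$
We have $h=o(g)$ and $hm/g^2=O(n^{(d+2)\eta-1})$. Since $\eta<1/(d+2)$, it follows that $hm/g=o(r)$. Thus $r_m\ge r/2$ with high probability.

Let $\tau$ be the first time at which a set in $\mathcal B_t$ has more than $g$ nodes. It remains to show that $\Pr[\tau\le m]\to0$.

*3) Sets just above the cutoff.* We claim that, for large $n$,
$$t<\tau\ \text{ and }\ \operatorname{rk}_t(B)\le r_t+h\quad\Longrightarrow\quad|B|\le4g.\tag{4}$$
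Follow $B$ backwards from time $t$ to time $t'=\max\{0,t-g\}$. Across an exceptional step, keep the set; its rank rises by at most one. Across any other step, intersect the set with that step's $T$; its rank does not rise. In both cases, size minus twice the rank falls by at most $2$. In the second case this follows from (3), because one step lowers any rank by at most one.

If $t'=t-g$, the set reached has rank at most $r_t+h+K_t-K_{t'}=r_{t'}$, so it has at most $g$ nodes. If $t'=0$, its size equals its rank. Either way $|B|-2\operatorname{rk}_t(B)\le g+2g$. Since $r+h=o(g)$, this proves (4).

Now let $t<\tau$ and $B_0\in\mathcal B_t$. We deduce that
$$V_t+\mathbb F^{B_0}\ \text{ has }O(g^{d-1})\text{ vectors of weight }d-1.\tag{5}$$
Start from this subspace. As long as some nontrivial coset contains more than $4g/h$ unit vectors, add one of them to the subspace. By (4), this stops after fewer than $h$ additions. The final subspace has dimension at most $\ell+r+h\le2\ell$, and by (4) it contains at most $4g$ unit vectors. Lemma 2 bounds its number of vectors of weight $d-1$ by
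$$(4g)^{d-1}+(4g/h+1)(2\ell+1)^{d-2}=O(g^{d-1}).$$

*4) Counting sets of low rank.* Let $\kappa=n^{-d-4}$ and
$$\Phi_t=\sum_{B\in\mathcal B_t}\kappa^{\operatorname{rk}_t(B)+K_t}.$$
Then $\Phi_0\le(1+\kappa)^n\le2$. At time $\tau$, all subsets of the large set belong to $\mathcal B_\tau$, so $\Phi_\tau\ge2^g\kappa^r=2^{g-o(g)}$.

Consider a step $t\le\tau$. If it is exceptional, then $\mathcal B_t\subseteq\mathcal B_{t-1}$ and no term increases. Hence $\Phi_t\le\Phi_{t-1}$.

Suppose that it is not exceptional. The sets of $\mathcal B_t$ whose rank is unchanged by adding $E$ lie in $\mathcal B_{t-1}$, and together they contribute at most $\Phi_{t-1}$. For any other $B\in\mathcal B_t$, put
$$B_0=B\cap T,\qquad i=\operatorname{rk}(B)-\operatorname{rk}(B_0).$$
Adding $E$ lowers the rank of $B$ but not that of $B_0$. Therefore $i\ge1$ and $B_0\in\mathcal B_{t-1}$. The term of $B$ in $\Phi_t$ is at most $\kappa^{i-1}$ times the term of $B_0$ in $\Phi_{t-1}$, and $|B\setminus T|\le2i$ by (3). We fix $B_0$ and sum these factors over $B$.

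- The sets with $i\ge2$ give at most $\sum_{i\ge2}(n+1)^{2i}\kappa^{i-1}=O(n^{-d})$.
- Let $i=1$ and $u\in B\setminus T$. Both $E$ and $\mathbf e_u$ lie in $V+\mathbb F^B$ but outside its hyperplane $V+\mathbb F^{B_0}$. So $E+\mathbf e_u\in V+\mathbb F^{B_0}$, and $u\in E$ because the step is not exceptional. Hence there are at most $2^d$ such sets $B$. There are none unless $E$ contains one of the vectors counted in (5), which has probability $O((g/n)^{d-1})$.

It follows that, on $\{\tau\ge t\}$,
$$\mathbb E[\Phi_t\mid E_1,\dots,E_{t-1}]\le\big(1+O((g/n)^{d-1})\big)\Phi_{t-1}.$$
By (1), $\mathbb E\,\Phi_{\min\{\tau,m\}}\le e^{o(g)}$. Markov's inequality gives $\Pr[\tau\le m]\le2^{-g+o(g)}$. ∎

Dispersion controls large sets only. The next lemma turns such control into a bound on vectors of weight $d$. We use it again in Sec. V.

**Lemma 4.** *Let $\omega_0,\dots,\omega_m$ be nonnegative functions on $\mathbb F_2^n$, where $\omega_0$ is the indicator of $\mathbf 0$. Suppose that*
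$$\omega_{t+1}(S)\le\omega_t(S)+\mathbb E\,\omega_t(S+E)\tag{6}$$
*for uniform $E\in\binom{[n]}d$. Put $\Psi_t(\lambda)=\sum_S\omega_t(S)\lambda^{|S|}$. Suppose that $A\ge1$ and $0<\lambda_1\le1/e$ satisfy*

*(a) $An\lambda_1^2\ge d$;*

*(b) $162\,Am(9A\lambda_1)^{d-2}\le n$;*

*(c) $\Psi_t(\lambda)\le e^{An\lambda^2}$ for all $t$ and all $\lambda\in[\lambda_1,e\lambda_1]$.*

*Then $\sum_{|S|=d}\omega_t(S)\le e^d(An/d)^{d/2}$ for all $t\le m$.*

*Proof.* Let $\lambda_0=\sqrt{d/(An)}$. We prove by induction on $t$ that the bound in (c) also holds on $[\lambda_0,\lambda_1]$. Taking $\lambda=\lambda_0$ then gives the lemma.

Let $|S|=k$. Any $j$ given positions of a randomly ordered $E$ all lie in $S$ with probability at most $(k/n)^j$. Hence $\mathbb E(1+a)^{|S\cap E|}\le(1+ak/n)^d$ for $a\ge0$, and so
$$\mathbb E\,\lambda^{|S+E|}=\lambda^{k+d}\,\mathbb E\,\lambda^{-2|S\cap E|}\le\lambda^k\Big(\lambda+\frac k{n\lambda}\Big)^d .$$
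Fix $\lambda\in[\lambda_0,\lambda_1]$, and put $k^*=e^2An\lambda^2\ge d$ and $q=(9A\lambda)^d$. The last factor is at most $q$ if $k\le k^*$. Otherwise it is at most $q(k/k^*)^d\le qe^{k-k^*}$. Therefore
$$\Psi_{t+1}(\lambda)\le(1+q)\Psi_t(\lambda)+qe^{-k^*}\Psi_t(e\lambda)\le(1+q)\Psi_t(\lambda)+q,$$
where the last step uses (c) or the induction hypothesis. Iterating gives $\Psi_{t+1}(\lambda)+1\le2e^{mq}$. Now $mq\le An\lambda^2/2$ by (b), and $\log2\le An\lambda^2/2$. This completes the induction. ∎

We now prove (2). Let
$$\omega_t(S)=\Pr[S\in V_t\text{ and }V_0,\dots,V_t\text{ are dispersed}].$$
This satisfies (6). Take $\lambda_1=r/(30n)$ and $A=1800g/r=O(\log^2n)$.

Since $\eta<1/(d+2)<(d-1)/(2d)$, we have $An\lambda_1^2=2gr/n\to\infty$, which gives (a). Condition (b) holds because $m(g/n)^{d-2}=O(n^{1-\epsilon})$.

For (c), let $V$ be dispersed and $\lambda\in[\lambda_1,e\lambda_1]$. Let $B$ contain each node independently with probability $\lambda$. Then
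$$\sum_{S\in V}\lambda^{|S|}=\mathbb E\,2^{|B|-\operatorname{rk}_V(B)}.$$
Condition on a value of $|B|$ that is at most $r/2$, and reveal the nodes of $B$ in random order. By dispersion, each node fails to raise the rank with conditional probability at most $2g/n$. These sets therefore contribute at most $(1+2g/n)^{r/2}\le e^{gr/n}$. Larger sets contribute at most
$$2^{-r/2}\,\mathbb E\,4^{|B|}\le2^{-r/2}e^{3\lambda n}\le1 .$$
The total is at most $e^{2gr/n}\le e^{An\lambda^2}$, which gives (c).

By Lemmas 3 and 4, the probability in (2) is at most
$$o(1)+O\big(m(An)^{d/2}/n^d\big).$$
This tends to zero, because $1+\gamma\eta<d/2$ when $\eta<(d-1)/(2d)$. Theorem 1 follows. ∎

## V. Proof of Theorem 2

By Lemma 1, it suffices to consider a deterministic general test with memory $M=\lceil2n^{1-\eta}\rceil$ whose number of samples satisfies
$$162\,m\,(36M/n)^{d-2}\le n.\tag{7}$$
In particular $m=o(n^{d/2})$. Let $W_t$ be its state at time $t$. Let $\mathsf P_x$ be the law of the stream with ground truth $x$, and let $\bar{\mathsf P}$ be its average over uniform $x$. We show that the laws of $W_m$ under $\bar{\mathsf P}$ and $\mathsf P_0$ are at total variation distance $o(1)$.

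Call a state $w$ *bad at time $t$* if
$$\mathsf P_0(W_t=w)<4^{-M}\quad\text{or}\quad\bar{\mathsf P}(W_t=w)>n^d\,\mathsf P_0(W_t=w).$$
Let $G_t$ be the event that no bad state is visited up to time $t$. Then $\mathsf P_0(G_m)\ge1-m(2^{-M}+n^{-d})=1-o(1)$. For states of positive $\mathsf P_0$-probability, define
$$f_t(w,x)=\frac{\mathsf P_x(W_t=w,\ G_t)}{\mathsf P_0(W_t=w)} .$$
Thus $0\le f_t\le4^M$, and the average of $f_t$ over $x$ is at most $n^d$.

Let $\hat f_t(w,S)$ be the Fourier coefficients of $f_t$ in $x$. Under $\mathsf P_x$, one sample has density $1+\rho y\prod_{u\in E}x_u$ with respect to $\mathsf P_0$. So, if $w$ is not bad at time $t+1$,
$$\hat f_{t+1}(w,S)=\mathbb E_0\big[\hat f_t(W_t,S)+\rho\,y_{t+1}\hat f_t(W_t,S+E_{t+1})\ \big|\ W_{t+1}=w\big].\tag{8}$$
If $w$ is bad, the left side is zero.

Put $\omega_t(S)=\mathbb E_0\hat f_t(W_t,S)^2$. Under $\mathsf P_0$, $y_{t+1}$ is an independent fair sign. Jensen's inequality applied to (8) therefore gives (6).

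Take $A=1$ and $\lambda_1=4M/n$. Condition (a) holds since $\eta<1/2$, and condition (b) is (7). For (c) we use the hypercontractive inequality [11], which states that $\sum_S\lambda^{|S|}\hat f(S)^2\le\|f\|_{1+\lambda}^2$ for every real function $f$ on the uniform cube and every $\lambda\in[0,1]$. Since $M^2/n\gg\log n$, it yields
$$\Psi_t(\lambda)\le(4^{M\lambda}n^d)^2\le e^{n\lambda^2}\qquad\text{for }\lambda\in[\lambda_1,e\lambda_1].$$
Lemma 4 now gives $\sum_{|S|=d}\omega_t(S)=O(n^{d/2})$.

Finally, let
$$\Delta_t(w)=\frac{\bar{\mathsf P}(W_t=w,\ G_t)-\mathsf P_0(W_t=w,\ G_t)}{\mathsf P_0(W_t=w)} .$$
Take (8) with $S=\mathbf 0$, and subtract the same identity with $\rho=0$. Jensen's inequality gives
$$\mathbb E_0\Delta_{t+1}^2\le\mathbb E_0\Delta_t^2+\binom nd^{-1}\sum_{|S|=d}\omega_t(S).$$
Since $\Delta_0=0$, we obtain $\mathbb E_0\Delta_m^2=O(mn^{-d/2})=o(1)$. The two laws of $W_m$, restricted to $G_m$, are thus at $L^1$ distance $o(1)$. One of them has mass $1-o(1)$, so the other does too, and the claim follows. ∎

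## VI. Conclusion

For fixed $d\ge3$, one-pass recovery in the generalized CBM with memory $n^{1-\eta}$ needs polynomially more samples than the threshold of [1]. Growing a seed before solving for it is better than storing an induced sub-hypergraph. For $\eta<1/(d+2)$, the resulting exponent $1+\eta\,d(d-2)/(d-1)$ is optimal among linear decoders. It remains open whether a nonlinear decoder can do better, and what the exponent is for larger $\eta$.
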